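# The Sample Complexity of Estimating Multi-Class Accuracies Without Labeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracies of three conditionally independent classifiers can be identified from their predictions alone. How many unlabeled instances does this take when the number of classes $K$ is large? We determine the answer with no assumption on the class probabilities. We assume that three confusion matrices are well conditioned in $\ell_1$, and that one classifier outputs the correct label more often than any given wrong one. At a fixed small precision, the overall accuracies require $\Theta(K/\log K)$ instances. The class probabilities and per-class accuracies require $\Theta(K)$. The full confusion matrices, and an ensemble learner that matches the Bayes rule, require $\Theta(K^2)$. The last two rates are the same as with labeled data, and all three are attained in polynomial time. The main tools are a stability bound in the cut norm that does not depend on $K$, and a representation of the accuracy by random walks of bounded length.

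## 1 Introduction

Suppose that $m$ classifiers of unknown quality each assign one of $K$ labels to $n$ instances, and that no true label is available. In the model of Dawid and Skene (1979), the classifiers are independent given the true class. Two questions are basic: (i) how many instances are needed to estimate the accuracies of the classifiers efficiently; and (ii) how many are needed to combine them nearly as well as an oracle that knows their confusion matrices.

For $K=2$, Jaffe, Nadler and Kluger (2015), building on Parisi et al. (2014), gave simple estimators with error $\mathcal O_P(1/\sqrt n)$. For larger $K$, the standard guarantees come from tensor decomposition. The bound of Zhang et al. (2014, Theorem 1) for entrywise error $\epsilon$ requires
$$n\gtrsim \frac{K^5}{\epsilon^2p_{\min}^2\sigma^{13}}.$$
Here $p_{\min}$ is the smallest class probability, and $\sigma$ is the smallest singular value of the pairwise distributions of predictions. Both are at most $1/K$, so this is at least $K^{20}$ even for excellent classifiers. A single very rare class makes the bound vacuous. Yet problems with many classes usually have many rare ones.

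Jaffe et al. suggested that the diagonals of the confusion matrices are an easier target than the full matrices, and that they can be reached through reductions to binary problems. Their particular reduction is inconsistent, as we show in Sec. 2. Nevertheless, the diagonals are indeed easier, and the worst error over all binary reductions, which is the cut norm, is the right way to measure the noise.

In Sec. 3 we present a convex algorithm whose error in the cut norm is at most a constant times that of the observed frequencies. The constant depends on neither $K$ nor the class probabilities. That section assumes that one classifier is correct on more than half of each class, and Sec. 4 weakens this assumption. In Sec. 5 we estimate the overall accuracies from $\mathcal O(K/\log K)$ instances, a sample in which most classes never occur. Sec. 6 contains matching lower bounds. For fixed $m$, fixed conditioning and small error $\epsilon$, the resulting sample complexities are as follows.

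| Target | With labels | Without labels |
|---|---|---|
| Overall accuracy | $\Theta(1/\epsilon^2)$ | $\Theta_\epsilon(K/\log K)$ |
| Class probabilities and per-class accuracies | $\Theta(K/\epsilon^2)$ | $\Theta(K/\epsilon^2)$ |
| Confusion matrices and optimal ensemble | $\Theta(K^2/\epsilon^2)$ | $\Theta(K^2/\epsilon^2)$ |

Errors in vectors and matrices are measured in $\ell_1$, with per-class quantities weighted by the class probabilities.

**Related Work.** Identifiability follows from the theorem of Kruskal (1977); see Allman et al. (2009). Hu (2008) identifies misclassification probabilities by an eigendecomposition, and fixes the labels by an assumption of the kind we use. The quantitative results of Anandkumar et al. (2014) and Bhaskara et al. (2014) lose polynomial factors in $K$. Steinhardt and Liang (2016) estimate a general risk from $\mathrm{poly}(K,1/p_{\min})$ instances by first recovering the whole model. The finite-sample analysis of Zhu et al. (2021) assumes that errors are spread uniformly over the wrong labels. The EM stage of Zhang et al. has an optimal rate, but its guarantee needs the sample size above and $m\gtrsim\log n$. We know of no earlier bound for a fixed number of general classifiers with optimal dependence on $K$.

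Several of our ingredients come from other areas.

- Inverting a confusion matrix to obtain unbiased labels is standard in learning with label noise (Patrini et al., 2017).
- Our linear equations resemble the bridge equations of Miao et al. (2018) and the observable operators of Hsu et al. (2012).
- Conditioning in $\ell_1$ is the observability assumption used by Golowich et al. (2022).
- The rate $K/\log K$ first arose for entropy and support size (Valiant and Valiant, 2011). We adapt the smoothed weights of Orlitsky et al. (2016) and the moment matching method of Wu and Yang (2016).

## 2 Problem Setup

Let $Y\in[K]$ be the true label, with $p_k=\Pr(Y=k)$ and $D=\operatorname{diag}(p)$. Let $f_1,\dots,f_m\in[K]$ be the predictions, where $m\ge3$ and $K\ge2$. Define
$$\Psi_j(l,k)=\Pr(f_j=l\mid Y=k),\qquad P_j=\Psi_jD,\qquad a_j=\operatorname{tr}P_j .$$
Thus $\Psi_j$ is the confusion matrix of $f_j$, $P_j$ is the joint law of $(f_j,Y)$, and $a_j$ is its accuracy. The diagonal of $P_j$ holds the per-class accuracies, weighted by $p$. The vector $p$ is arbitrary and may have zero entries.

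For a matrix $A$, let $\|A\|$ be the largest $\ell_1$ norm of a column, and let $|A|_1$ be the sum of the moduli of all entries. We write $\circ$ for the entrywise product and $\mathbf 1$ for an all-ones matrix. The symbol $\lesssim$ hides only absolute constants.

We make four assumptions, with a known $\gamma\in(0,1]$.

- (i) The $n$ instances are i.i.d.
- (ii) Any three classifiers are conditionally independent given $Y$.
- (iii) $\|\Psi_j^{-1}\|\le1/\gamma$ for $j=1,2,3$.
- (iv) $\Psi_1(k,k)\ge\Psi_1(l,k)+\gamma$ for all $l\ne k$.

For $K=2$, assumption (iii) says that three balanced accuracies differ from $1/2$ by order $\gamma$ or more. Assumption (iv) fixes the names of the classes. We also consider a stronger version of it:

- (iv′) $\Psi_1(k,k)\ge(1+\gamma)/2$ for all $k$.

By the triangle inequality, a confusion matrix with such a diagonal satisfies $\|\Psi x\|_1\ge\gamma\|x\|_1$. Hence (iii) and (iv′) hold for every $K$ whenever three classifiers are correct on a fraction $(1+\gamma)/2$ of each class.

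**Binary reductions.** Jaffe et al. (2015, Sec. 5) estimate $p_k$ by applying their binary method to the indicators of $f_j=k$. These indicators need not be independent given $Y\ne k$.

For example, take three equally likely classes. Let each classifier output $Y$ with probability $2/3$ and $Y-1 \pmod 3$ otherwise. Then $\Pr(f_j=k\mid Y)$ is uniform on $\{0,1/3,2/3\}$, so the centered third moments of distinct indicators vanish. Their tensor estimate of every $p_k$ therefore tends to $1/2$ instead of $1/3$.

We use all binary reductions together. The *cut norm* of a matrix is
$$\|E\|_\square=\max\Big\{\Big|\sum_{l,k}u_lv_kE(l,k)\Big|:\ u_l,v_k\in\mathbb C,\ |u_l|,|v_k|\le1\Big\}.$$
For a three-way tensor it is defined in the same way with three vectors. Up to an absolute constant, it is the largest sum of $E$ over a product of subsets, in modulus.

Let $T(x,y,w)=\Pr(f_1=x,f_2=y,f_3=w)$, and let $\hat T$ be its empirical version. The following lemma explains the choice of norm. All proofs appear in the appendix.

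**Lemma 1.** *We have $\mathbb E\|\hat T-T\|_\square\lesssim\sqrt{K/n}$. For a real $K\times K$ matrix $E$,*
$$\sum_k|E(k,k)|\le\|E\|_\square,\qquad \sum_k\Big|\sum_lE(l,k)\Big|\le\|E\|_\square,\qquad |E|_1\le\sqrt{2K}\,\|E\|_\square .$$

The cut norm of a matrix is approximated within a factor $1.41$ by a norm that is computed by a semidefinite program. This is the complex Grothendieck inequality (Haagerup, 1987; see also Alon and Naor, 2006). Below, to *minimize* a cut norm, or a maximum of cut norms, means to find a feasible point whose value is at most twice the optimum plus $1/n$. For our programs this takes polynomial time.

## 3 Estimating the confusion matrices with a majority-correct classifier

In this section we assume (iv′). Let $M_j=\Psi_jD\Psi_2^T$ be the joint law of $(f_j,f_2)$ for $j\neq2$, and let $\hat M_j$ be its empirical version. Since $P_j=M_j\Psi_2^{-T}$, it suffices to estimate $\Psi_2^{-1}$. We shall write this inverse as an average of solutions of linear equations.

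For a tensor $E$ and matrices $V,H$ with the same row indices, put
$$E[V,H](l,w)=\sum_{x,y}V(l,x)H(l,y)E(x,y,w).$$
Conditional independence gives
$$T[V,H]=\big((V\Psi_1)\circ(H\Psi_2)\big)D\Psi_3^T.\tag{1}$$

Take a complex number $z$ with $|z|=1/2$. By (1), the linear equation $T[I-z\mathbf 1,H]=T[I,\mathbf 1]$ is solved by the matrix $H$ for which
$$(H\Psi_2)(l,k)=\frac{\Psi_1(l,k)}{\Psi_1(l,k)-z}.$$
The average of $b/(b-z)$ over the circle $|z|=1/2$ is $1$ for $b>1/2$ and $0$ for $0\le b<1/2$. By (iv′), the average of these solutions is therefore $\Psi_2^{-1}$.

Algorithm 1 solves the empirical equations under a norm constraint, so it never inverts an empirical matrix. For later use, it allows a general matrix $V$ in place of $I$.

> **Algorithm 1.** Input: the predictions, $\gamma$, a matrix $V$ and a margin $\kappa\in(0,1]$.
>
> 1. Let $N=\lceil2\kappa^{-1}\log 2n\rceil$, and let $z$ range over the roots of $(2z)^N=-1$. Let $d(z)$ be the distance from $z$ to $[0,\frac{1-\kappa}2]\cup[\frac{1+\kappa}2,1]$.
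> 2. For each $z$, let $\hat H_z$ minimize $\|\hat T[V-z\mathbf 1,H]-\hat T[V,\mathbf 1]\|_\square$ subject to $\|H\|\le1/(\gamma d(z))$.
> 3. Set $\hat U=\operatorname{Re}\frac1N\sum_z\hat H_z$.
> 4. For $j\ne2$, output $\hat P_j=\hat M_j\hat U^T$. For $j=2$, repeat with $f_2$ and $f_3$ exchanged.

Write $\delta=1/n+\|\hat T-T\|_\square$. The next lemma is the central estimate.

**Lemma 2.** *Assume (ii) and (iii). Let $S$ be a column-stochastic matrix with diagonal entries at least $(1+\kappa)/2$. Suppose that $\|V\|\le\nu$, where $\nu\ge1$, and that $\|(V\Psi_1-S)D\|_\square\le\eta$. Then*
$$\|(\hat U\Psi_2-I)D\|_\square\lesssim\frac{\nu\delta+\eta}{\gamma^2\kappa},\qquad\|\hat U\|\le\frac2{\gamma\kappa}.$$

The lemma is deterministic, so $V$ may depend on the data. Let $\delta_j$ be $1/n$ plus the largest cut-norm error of the empirical law of three classifiers among $f_1,f_2,f_3,f_j$.

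**Theorem 1.** *Under (i)–(iii) and (iv′), Algorithm 1 with $V=I$ and $\kappa=\gamma$ satisfies*
$$\|\hat P_j-P_j\|_\square\lesssim\gamma^{-3}\delta_j\quad\text{for all }j.\tag{2}$$
*Consequently, if $\hat p$ is the vector of column sums of $\hat P_j$, then*
$$\mathbb E\|\hat p-p\|_1+\mathbb E\sum_k|\hat P_j(k,k)-P_j(k,k)|\lesssim\frac1{\gamma^3}\sqrt{\frac Kn},\qquad \mathbb E|\hat P_j-P_j|_1\lesssim\frac{K}{\gamma^3\sqrt n}.$$

Eq. (2) holds for every data set, so it also covers violations of independence. Suppose the law of the predictions is within total variation $\zeta$ of the model, or that a fraction $\zeta$ of the instances is corrupted. Then the bound on the expected cut-norm error grows by only $\mathcal O(\zeta/\gamma^3)$, for every $K$.

### 3.1 Unsupervised Ensemble Learning

Replace the negative entries of each $\hat P_j$ by zero. Normalize its columns to obtain $\hat\Psi_j$, using any distribution for a zero column. Let $\hat p$ be the column sums of the truncated $\hat P_1$, and define
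$$\hat y=\arg\max_k\ \hat p_k\prod_j\hat\Psi_j(f_j,k).$$

**Corollary 1.** *Suppose in addition that all $m$ classifiers are jointly independent given $Y$. Then the expected error rate of $\hat y$ exceeds that of the best function of $f_1,\dots,f_m$ by $\mathcal O(mK/(\gamma^3\sqrt n))$.*

## 4 Estimation with a plurality-correct classifier

Under (iv), the diagonal of $\Psi_1$ may be far below $1/2$, and no single circle need separate it from the other entries. Repeated independent predictions of $f_1$ on one instance would still reveal its label. Such repetitions are not observed, but the other two classifiers allow us to simulate a procedure that reads them.

The procedure has a state $\sigma=(c,l)$, made of a counter $c\in\{0,\dots,M,\mathrm{stop}\}$ and a label $l\in[K]$. It starts at $(0,1)$, and a stopped state never changes. A *trial at level $\tau$* reads $M+1$ labels:

- The first label $x$ is loaded, giving the state $(0,x)$.
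- Each of the next $M$ labels increases the counter by one, up to $M$, if it equals the stored label.
- In the last step, the procedure stops if the count is at least $\tau M$.

Let $R=\lceil4/\gamma\rceil$ and $M=\lceil8\gamma^{-2}\log(16R^2)\rceil$. The procedure runs $R$ trials at each of the levels $\tau_i=1-i\gamma/4$, for $i=1,\dots,R$ in order, and outputs its stored label. It takes $L=R^2(M+1)$ steps. Let $\Gamma_t(\sigma,x)$ be the state reached from $\sigma$ on reading $x$ at step $t$.

> **Algorithm 2.**
>
> 1. Let $H_0(\sigma,y)$ be $1$ if $\sigma=(0,1)$ and $0$ otherwise. Choose real $H_1,\dots,H_L$ with $\|H_t\|\le1/\gamma$ to minimize $\max_t\|\mathcal R_t\|_\square$, where
> $$\mathcal R_t(\sigma',w)=\sum_{x,y}\hat T(x,y,w)\Big[H_t(\sigma',y)-\sum_{\sigma:\,\Gamma_t(\sigma,x)=\sigma'}H_{t-1}(\sigma,y)\Big].$$
> 2. Set $V(l,y)=\sum_cH_L((c,l),y)$.
> 3. Run Algorithm 1 with this $V$ and $\kappa=1/2$, with $f_1$ and $f_2$ exchanged.

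**Theorem 2.** *Under (i)–(iv), Algorithm 2 runs in time polynomial in $m,n,K,1/\gamma$. It satisfies the conclusions of Theorem 1 and Corollary 1 with $\gamma^{-15}$ in place of $\gamma^{-3}$.*

## 5 Estimating the overall accuracy

Theorem 2 estimates $a_j$ from $\mathcal O(K)$ instances. With $o(K)$ instances, the vector $p$ cannot be estimated even from labeled data. The accuracy, however, still can.

**Theorem 3.** *For every $\epsilon,\gamma\in(0,1]$ there is a constant $C(\epsilon,\gamma)$ with the following property. Under (i)–(iv), if $n\ge C(\epsilon,\gamma)K/\log K$, then any given $a_j$ can be estimated within $\epsilon$ with probability at least $0.9$. For fixed $\epsilon,\gamma$, the running time is polynomial in $n$ and $K$.*

The estimator has three steps. First, we hash the labels into a bounded number of groups. This reduces $a_j$ to a bounded number of quantities of the form
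$$\theta=\sum_kp_k\,(\Psi_j^Tg_0)(k)\prod_{t=1}^r(\Psi_1^Tg_t)(k),\qquad g_0,\dots,g_r\in\{0,1\}^K.\tag{3}$$
We may assume $j\ne2$, by exchanging $f_2$ and $f_3$ if needed.

Second, we express $\theta$ through the observable operators
$$(\Pi_gh)(w)=\mathbb E[g(f_1)h(f_2)\mid f_3=w],\qquad(\Pi_g^*h)(y)=\mathbb E[g(f_1)h(f_3)\mid f_2=y].$$
Both are set to zero at labels of probability zero. A *walk statistic* of even length $L$ is a number
$$\omega=\mathbb E\big[g_0(f_j)\,(\Pi^*_{u_1}\Pi_{u_2}\cdots\Pi^*_{u_{L-1}}\Pi_{u_L}1)(f_2)\big],\qquad u_t\in\{1,g_1,\dots,g_r\}.$$
It is an average over a chain of instances, in which consecutive instances agree alternately in $f_2$ and in $f_3$.

**Lemma 3.** *For each integer $i\ge1$, there is a linear combination of walk statistics of length at most $2i$ that is within $r/(\gamma^2\sqrt i)$ of $\theta$. Its coefficients are explicit and depend only on $r$ and $i$.*

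Third, we estimate the walk statistics. In a sample of size $o(K)$, most instances may have no partner with the same prediction. We correct for this with signed weights.

**Lemma 4.** *For every $\beta>0$, a walk statistic of length $L$ can be estimated within $\beta$, with probability at least $1-\beta$, from $C(L,\beta)K/\log K$ instances.*

## 6 Lower bounds

The following theorem shows that the dependence on $K$ in Theorems 1–3 and Corollary 1 is optimal.

**Theorem 4.** *Let $m\ge3$ and $\gamma\le1/4$. Consider the models with jointly conditionally independent classifiers that satisfy (i)–(iii) and (iv′). There is an absolute constant $c>0$ such that the following hold in the worst case over these models.*

*(a) For $K\ge K_0(m)$ and $n\le cK/\log K$, every estimator of $a_1$ errs by more than $c^m$ with probability at least $1/3$.*

*(b) Every estimator of $p$, or of the diagonal of $P_1$, has expected $\ell_1$ error at least $c\min\{1,\gamma^{-3}\sqrt{K/n}\}$.*

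*(c) For $K\ge6$, even with labeled data, every estimator of $P_2$ has expected $\ell_1$ error at least $c\min\{1,K/\sqrt n\}$. The same bound holds for the expected excess error of every ensemble learner.*

By part (b), the first rate in Theorem 1 is optimal in $K$, $n$ and $\gamma$ simultaneously.

The precision in part (a) is exponentially small in $m$, and its proof uses $m$ classifiers that are all correct on at least $3/4$ of each class. For such ensembles this order is unavoidable. Their majority vote errs with probability at most $e^{-m/8}$, so at coarser precision it can replace the true label.

## 7 Summary and Discussion

With three well-conditioned independent classifiers, the absence of labels costs only a constant factor in estimating class probabilities, per-class accuracies and confusion matrices, and in learning the optimal ensemble. This holds for any number of classes and any class imbalance. For the overall accuracy, it raises the sample size from a constant to order $K/\log K$.

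Some questions remain open. Theorem 3 is sharp in $K$ at fixed precision, but its constant is large, and we have not determined the joint dependence on $K$ and $\epsilon$. We have not optimized the power of $\gamma$ in Theorem 2 or the factor $m$ in Corollary 1. Finally, our results are theoretical, and very large label sets would call for faster solvers than general semidefinite programming.

## References

- E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.
- N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
- A. Anandkumar, R. Ge, D. Hsu, S. Kakade and M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.
- A. Bhaskara, M. Charikar and A. Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. *COLT*, 2014.
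- A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Appl. Statist.*, 1979.
- N. Golowich, A. Moitra and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv preprint, 2022.
- U. Haagerup. A new upper bound for the complex Grothendieck constant. *Israel J. Math.*, 1987.
- D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*, 2012.
- Y. Hu. Identification and estimation of nonlinear models with misclassification error using instrumental variables. *J. Econometrics*, 2008.
- A. Jaffe, B. Nadler and Y. Kluger. Estimating the accuracies of multiple classifiers without labeled data. *AISTATS*, 2015. arXiv:1407.7644.
- J. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*, 1977.
- W. Miao, Z. Geng and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.
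- A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.
- F. Parisi, F. Strino, B. Nadler and Y. Kluger. Ranking and combining multiple predictors without labeled data. *PNAS*, 2014.
- G. Patrini, A. Rozza, A. Menon, R. Nock and L. Qu. Making deep neural networks robust to label noise. *CVPR*, 2017.
- J. Steinhardt and P. Liang. Unsupervised risk estimation using only conditional independence structure. *NIPS*, 2016.
- G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.
- G. Valiant and P. Valiant. Estimating the unseen. *STOC*, 2011.
- Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
- Y. Zhang, X. Chen, D. Zhou and M. Jordan. Spectral methods meet EM: a provably optimal algorithm for crowdsourcing. arXiv:1406.3824, 2014.
- Z. Zhu, Y. Song and Y. Liu. Clusterability as an alternative to anchor points when learning with noisy labels. *ICML*, 2021.

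## A Properties of the Cut Norm

Let $\|S\|_*$ be the least $\rho$ such that $S=\rho\,\mathbb E[ab^T]$ for some random complex vectors $a,b$ with entries of modulus at most one. This is a norm, and $\|\mathbf 1\|_*\le1$. Repeating rows does not increase it, nor does multiplying rows by numbers of modulus at most one.

If $\xi$ is a vector of independent uniform signs, then $S=\mathbb E[\xi(S^T\xi)^T]$ and $\|S^T\xi\|_\infty\le\|S\|$. Hence
$$\|S\|_*\le\|S\|.\tag{4}$$
Absorbing the matrices $A,B$, or the vectors $a,b$, into the test vectors gives
$$\|AEB^T\|_\square\le\|A\|\|B\|\|E\|_\square,\qquad\|S\circ E\|_\square\le\|S\|_*\|E\|_\square.\tag{5}$$

For a tensor $E$ we also have
$$\|E[V,H]\|_\square\le\min\{\|V\|_*\|H\|,\ \|V\|\|H\|_*\}\,\|E\|_\square.\tag{6}$$
Indeed, if $V=\rho\,\mathbb E[ab^T]$, then
$$u^TE[V,H]v=\rho\,\mathbb E\sum_{x,y,w}b_x\Big(\sum_lu_la_lH(l,y)\Big)v_wE(x,y,w),$$
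and the bracket has modulus at most $\|H\|$. The other bound is symmetric.

**Proof of Lemma 1.** Splitting the test vectors into real and imaginary parts bounds $\|\hat T-T\|_\square$ by eight times its maximum over the $2^{3K}$ triples of sign vectors. Each triple gives a centered average of $n$ independent signs. The sub-Gaussian maximal inequality proves the first claim.

The bound on the diagonal follows from (4) and (5) with $S=I$. The bound on the column sums follows by taking $u=1$. Finally, Khintchine's inequality $\|e\|_2\le\sqrt2\,\mathbb E|e^T\xi|$ gives
$$|E|_1\le\sqrt K\sum_l\|E(l,\cdot)\|_2\le\sqrt{2K}\,\mathbb E\|E\xi\|_1\le\sqrt{2K}\|E\|_\square.\qquad\blacksquare$$

## B Analysis of Algorithm 1

**Proof of Lemma 2.** Fix $z$, and write $d=d(z)\in[\kappa/2,1/2]$ and $\rho=1/(\gamma d)\ge2$. Define $G_z(l,k)=S(l,k)/(S(l,k)-z)$. Every entry of $S$ is at distance at least $d$ from $z$, and the columns of $S$ sum to one. Hence $\|G_z\|\le1/d$, and $G_z\Psi_2^{-1}$ is feasible in step 2.

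Put $F=(V\Psi_1-S)D$ and
$$W(H)=\big((S-z\mathbf 1)\circ(H\Psi_2-G_z)\big)D.$$
By (1),
$$T[V-z\mathbf 1,H]-T[V,\mathbf 1]=W(H)\Psi_3^T+\big((H\Psi_2-\mathbf 1)\circ F\big)\Psi_3^T.$$
For feasible $H$, the last term has cut norm at most $(\rho+1)\eta$, by (4) and (5). By (6), replacing $T$ with $\hat T$ changes the left side by at most $(\nu+\frac12)\rho\delta+\nu\delta$. So for every feasible $H$, the objective differs from $\|W(H)\Psi_3^T\|_\square$ by at most
$$\Delta=2\rho(\nu\delta+\eta)\ge1/n.$$

Since $W(G_z\Psi_2^{-1})=0$, the optimum is at most $\Delta$, and $\hat H_z$ has value at most $3\Delta$. By (iii) and (5), $\|W(\hat H_z)\|_\square\le4\Delta/\gamma$.

The entrywise reciprocal of $S-z\mathbf 1$ is $(G_z-\mathbf 1)/z$. Its $\|\cdot\|_*$ norm is at most $2(1/d+1)\le3/d$. Another use of (5) gives
$$\|(\hat H_z\Psi_2-G_z)D\|_\square\le\frac{24(\nu\delta+\eta)}{\gamma^2d(z)^2}.\tag{7}$$

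Next we average over $z=e^{i\phi}/2$, with $|\phi|\le\pi$. For real $b$,
$$|z-b|^2=(b-\tfrac12)^2+2b\sin^2(\phi/2).$$
Treating $b<1/4$ and $b\ge1/4$ separately gives $d(z)^2\gtrsim\kappa^2+\phi^2$. The $N\ge1/\kappa$ angles are equally spaced, so
$$\frac1N\sum_zd(z)^{-2}\lesssim\frac1\kappa+\frac1{N\kappa^2}\lesssim\frac1\kappa.\tag{8}$$

Finally, the logarithmic derivative of $u^N+1$ at $u=2b$ gives
$$\frac1N\sum_z\frac b{b-z}=\frac{(2b)^N}{1+(2b)^N}.$$
Let $\bar G$ be the average of the matrices $G_z$. The off-diagonal entries of a column of $2S$ sum to at most $1-\kappa$, so those of $\bar G$ sum to at most $(1-\kappa)^N$. Each diagonal entry of $\bar G$ is within $(1+\kappa)^{-N}$ of one. Therefore
$$\|(\bar G-I)D\|_\square\le\|\bar G-I\|\le2(1+\kappa)^{-N}\le1/n.$$
Taking real parts does not increase the cut norm, so this bound, (7) and (8) prove the first claim. The second follows from $d(z)\ge\kappa/2$. $\blacksquare$

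**Proof of Theorem 1.** For $j\ne2$,
$$\hat P_j-P_j=\Psi_j\big((\hat U\Psi_2-I)D\big)^T+(\hat M_j-M_j)\hat U^T.\tag{9}$$
Marginalizing does not increase the cut norm, so $\|\hat M_j-M_j\|_\square\le\delta_j$. Apply (5) and Lemma 2 with $S=\Psi_1$, $\nu=1$ and $\eta=0$ to obtain (2). The case $j=2$ is symmetric. Lemma 1, whose first claim holds for any three classifiers, gives the remaining bounds. $\blacksquare$

**Proof of Corollary 1.** Removing negative entries does not increase $|\hat P_j-P_j|_1$. Rescaling column $k$ to have sum $p_k$ moves it by the error of its sum, which is at most its $\ell_1$ error. Hence
$$\sum_kp_k\|\hat\Psi_j(\cdot,k)-\Psi_j(\cdot,k)\|_1\le2|\hat P_j-P_j|_1.$$
Let $Q(k,f)=p_k\prod_j\Psi_j(f_j,k)$, and let $\hat Q$ be its estimate. Replacing one factor at a time gives $|\hat Q-Q|_1\le3\sum_j|\hat P_j-P_j|_1$. For each prediction vector $f$,
$$\max_kQ(k,f)-Q(\hat y,f)\le\sum_k|\hat Q(k,f)-Q(k,f)|.$$
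Sum over $f$ and apply Theorem 1. $\blacksquare$

## C Analysis of Algorithm 2

**Proof of Theorem 2.** Feed the procedure i.i.d. labels drawn from $\Psi_1(\cdot,k)$. Let $S_t(\sigma,k)$ be the probability of state $\sigma$ after $t$ steps, and let $S(l,k)$ be the probability of output $l$.

*Step 1: $S(k,k)\ge3/4$.* Let $b=\Psi_1(k,k)\ge\gamma$, and let $i$ be the first index with $\tau_i\le b-\gamma/4$. Then $\tau_i>b-\gamma/2$.

Split the input into its $R^2$ trials, whether or not the procedure has stopped. In each trial, consider the frequency of the first label among the next $M$. By Hoeffding's inequality, with probability at least $7/8$, all these frequencies are within $\gamma/4$ of the probabilities of those labels. In that event, no wrong label passes a trial up to level $\tau_i$, while $k$ passes whenever it is loaded at level $\tau_i$. Some trial at that level begins with $k$, except with probability $(1-b)^R\le e^{-4}<1/8$.

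*Step 2: the residuals.* Define a linear map on matrices by
$$(\mathcal A_tF)(\sigma',k)=\sum_{\sigma,x:\ \Gamma_t(\sigma,x)=\sigma'}F(\sigma,k)\Psi_1(x,k).$$
Then $S_t=\mathcal A_tS_{t-1}$ and $S_0=H_0\Psi_2$. With $T$ in place of $\hat T$, the residual $\mathcal R_t$ equals $F_t\Psi_3^T$, where
$$F_t=\big(H_t\Psi_2-\mathcal A_t(H_{t-1}\Psi_2)\big)D.$$

Let $u$ be a test vector on states, and write $\sigma=(c,l)$. By the definition of a trial,
$$u(\Gamma_t(\sigma,x))=\alpha_\sigma+\alpha'_\sigma1\{x=l\}+\alpha''_\sigma u(0,x),$$
with $|\alpha_\sigma|,|\alpha''_\sigma|\le1$ and $|\alpha'_\sigma|\le2$. As a matrix in $(\sigma,x)$, this has $\|\cdot\|_*$ norm at most $4$. By (6), replacing $T$ with $\hat T$ changes $\mathcal R_t$ by at most $5\delta/\gamma$ in cut norm, at every feasible point.

The point $H_t=S_t\Psi_2^{-1}$ is feasible and has $F_t=0$ for all $t$. As in Lemma 2, the computed solution therefore satisfies $\|F_t\|_\square\lesssim\delta/\gamma^2$.

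*Step 3: propagation of errors.* By telescoping,
$$(H_L\Psi_2-S_L)D=\sum_t\mathcal A_L\cdots\mathcal A_{t+1}F_t.$$
Hence, for test vectors $u,v$ on $[K]$,
$$u^T(V\Psi_2-S)Dv=\sum_{t=1}^L\sum_{\sigma,k}\Phi_t(\sigma,k)F_t(\sigma,k)v_k,\tag{10}$$
where $\Phi_t(\sigma,k)$ is the expected value of $u$ at the output, starting from $\sigma$ after step $t$, with inputs from $\Psi_1(\cdot,k)$.

Let $\Phi'_t$ be the same expectation for a modified run, in which no match is counted until the next load. In this run the initial label $l$ plays no role, except that it is the output if no load occurs. Thus
$$\Phi'_t((c,l),k)=\alpha(c,k)u_l+\alpha'(c,k),\qquad|\alpha|,|\alpha'|\le1.$$
There are $M+2$ values of $c$, so $\|\Phi'_t\|_*\le2(M+2)$.

The two runs agree unless some remaining input equals $l$. Therefore $|(\Phi_t-\Phi'_t)((c,l),k)|\le2L\Psi_1(l,k)$, and summing over $(c,l)$ gives $\|\Phi_t-\Phi'_t\|\le2L(M+2)$. By (4), $\|\Phi_t\|_*\lesssim LM$. Now (5) and (10) yield
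$$\|(V\Psi_2-S)D\|_\square\lesssim L^2M\delta/\gamma^2\lesssim\gamma^{-13}\delta.$$
Also $\|V\|\le1/\gamma$. Apply Lemma 2 and (9) with $f_1,f_2$ exchanged and $\kappa=1/2$. This proves (2) with $\gamma^{-15}$, and the other conclusions follow as before. $\blacksquare$

## D Estimation of the Overall Accuracy

Let $\mu_2,\mu_3$ be the laws of $f_2,f_3$.

**Proof of Lemma 3.** Each $\Pi_g$ with $0\le g\le1$ is a contraction from $L^2(\mu_2)$ to $L^2(\mu_3)$, and $\Pi_g^*$ is its adjoint. Put $h_0=1$, and consider the equations
$$\Pi_1h_t-\Pi_{g_t}h_{t-1}=0,\qquad t=1,\dots,r.$$
Write them as $\mathcal Lh=b$, where $h=(h_1,\dots,h_r)$ and $b=(\Pi_{g_1}1,0,\dots,0)$. Between the direct sums of these Hilbert spaces, $\mathcal L$ has norm at most $2$.

Let $\lambda_t=\Psi_1^Tg_t$ and $e_t=\Psi_2^Th_t-\lambda_t\circ\Psi_2^Th_{t-1}$. Conditional independence gives
$$\mu_3\circ(\mathcal Lh-b)_t=\Psi_3De_t.\tag{11}$$
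Thus $h_t^*=\Psi_2^{-T}(\lambda_1\circ\dots\circ\lambda_t)$ is a solution. By (iii), $\|h_t^*\|_\infty\le1/\gamma$, so $\|h^*\|_2\le\sqrt r/\gamma$.

Run the Landweber iteration $h\leftarrow h+\frac14\mathcal L^*(b-\mathcal Lh)$ for $i$ steps, starting at zero. Its residual is $\mathcal L(I-\frac14\mathcal L^*\mathcal L)^ih^*$. Since $s(1-s^2/4)^i\le1/\sqrt i$ for $s\in[0,2]$, the residual has norm at most $\sqrt r/(\gamma\sqrt i)$. By (11), (iii) and the Cauchy–Schwarz inequality,
$$\sum_t\|De_t\|_1\le\frac{r}{\gamma^2\sqrt i}.$$

Since $0\le\lambda_t\le1$, telescoping gives the same bound for $\|D(\Psi_2^Th_r-\lambda_1\circ\dots\circ\lambda_r)\|_1$. The classifiers $f_j$ and $f_2$ are conditionally independent, so $\mathbb E[g_0(f_j)h_r(f_2)]$ is within this distance of $\theta$. Expanding the iteration writes this expectation as the required linear combination. $\blacksquare$

**Proof of Lemma 4.** Write $\omega=\nu_0Q_1\cdots Q_L1$. Here $\nu_0(y)=\mathbb E[g_0(f_j)1\{f_2=y\}]$ is a row vector, and $Q_t$ is the substochastic matrix of the $t$-th operator. Let $\mu^{(t)}$ be $\mu_2$ for even $t$ and $\mu_3$ for odd $t$. Then $0\le\nu_0\le\mu^{(0)}$ and $\mu^{(t-1)}Q_t\le\mu^{(t)}$ entrywise.

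*The estimator.* For a large constant $\Lambda$, put
$$n'=\Big\lceil\frac{\Lambda K}{\log K}\Big\rceil,\qquad s=\frac{\log K}{4(L+1)},\qquad w(N)=1-\frac{(-s)^N}{N!}.$$
Note that $w(0)=0$ and $|w|\le2e^s$.

Let $\hat\nu_0$ be the empirical version of $\nu_0$ from $n'$ instances. For each $t$, take a fresh batch whose size is Poisson with mean $n'$. Let $N_x$ count the instances of the batch on which the conditioning classifier equals $x$. Define $(\hat Q_th)(x)$ as $w(N_x)$ times the empirical version of $(Q_th)(x)$, and as zero if $N_x=0$. The estimate is
$$\hat\omega=\hat\nu_0\hat Q_1\cdots\hat Q_L1.$$
The rows of $\hat Q_t$ are independent, and $N_x$ is Poisson with mean $\lambda=n'\mu^{(t-1)}(x)$.

*Bias.* We have $\mathbb E\hat Q_t=\operatorname{diag}(\rho_t)Q_t$, where
$$1-\rho_t(x)=e^{-\lambda}\sum_{N\ge0}\frac{(-s\lambda)^N}{(N!)^2}=e^{-\lambda}J_0(2\sqrt{s\lambda}).$$
The Bessel function satisfies $|J_0(y)|\le\min\{1,\sqrt{2/(\pi y)}\}$ for $y>0$ (Szegő, 1975, Sec. 7.31). Hence $0\le\rho_t\le2$, and
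$$\sum_x\mu^{(t-1)}(x)|1-\rho_t(x)|\le(sn')^{-1/4}\sum_x\mu^{(t-1)}(x)^{3/4}\le\Big(\frac K{sn'}\Big)^{1/4}.$$

Put $\nu_t=\nu_0Q_1\cdots Q_t$, $\hat\nu_t=\hat\nu_0\hat Q_1\cdots\hat Q_t$ and $\bar\nu_t=\mathbb E\hat\nu_t$. Then $0\le\nu_t\le\mu^{(t)}$ and $0\le\bar\nu_t\le2^t\mu^{(t)}$. Moreover,
$$\|\bar\nu_t-\nu_t\|_1\le2\|\bar\nu_{t-1}-\nu_{t-1}\|_1+\big(K/(sn')\big)^{1/4}.$$
So the bias of $\hat\omega$ is at most $2^L(4(L+1)/\Lambda)^{1/4}$.

*Variance.* Let $h$ be deterministic and real, with $\|h\|_\infty\le1$. Comparing $(\hat Q_th)(x)$ with $(Q_th)(x)$ and conditioning on $N=N_x$ gives, for $\lambda>0$,
$$\operatorname{Var}(\hat Q_th)(x)\le\mathbb E\Big[\frac{w(N)^2}N1\{N\ge1\}+(w(N)-1)^2\Big]\le\mathbb E\frac{9e^{4s}}{N+1}\le\frac{9e^{4s}}\lambda.$$
Here we used $(N+1)(s^N/N!)^2\le((2s)^N/N!)^2\le e^{4s}$.

Let $v_t$ be the supremum of $\operatorname{Var}(\hat\nu_th)$ over such $h$, so that $v_0\le1/n'$. Condition on $\hat Q_t$ and use $\|\hat Q_th\|_\infty\le2e^s$. The law of total variance gives
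$$\operatorname{Var}(\hat\nu_th)\le4e^{2s}v_{t-1}+\sum_x\bar\nu_{t-1}(x)^2\operatorname{Var}(\hat Q_th)(x)\le4e^{2s}v_{t-1}+\frac{9\cdot4^{t-1}e^{4s}}{n'}.$$
Thus, for a constant $C_L$,
$$v_L\le\frac{C_Le^{2s(L+1)}}{n'}=\frac{C_L\sqrt K}{n'}\le\frac{C_L}\Lambda.$$

Both the bias and the variance tend to zero as $\Lambda\to\infty$, uniformly in $K$ and in the model. By Markov's inequality, the batches use more than $2(L+1)n'/\beta$ instances with probability at most $\beta/2$. Chebyshev's inequality completes the proof. $\blacksquare$

**Proof of Theorem 3.** Let $\beta=\epsilon/100$, $r=\lceil2/(\gamma^2\beta)\rceil$ and $q=\lceil(r+1)^2/\beta\rceil$. For the analysis, draw $Z_1,\dots,Z_r$ from $\Psi_1(\cdot,Y)$, independently of each other and of $f_j$ given $Y$.

The empirical distribution of the $Z_t$ has expected squared $\ell_2$ error at most $1/r$. If $Y$ is not their unique most frequent value, then by (iv) this error is at least $\gamma^2/2$. That event therefore has probability at most $\beta$.

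Draw a uniformly random map $\pi:[K]\to[q]$. It merges two distinct labels among $f_j,Z_1,\dots,Z_r$ with probability at most $\beta$. Let $a(\pi)$ be the probability, given $\pi$, that $\pi(f_j)$ is the unique most frequent value among $\pi(Z_1),\dots,\pi(Z_r)$. Then $\mathbb E|a(\pi)-a_j|\le2\beta$. Hence $|a(\pi)-a_j|\le\epsilon/2$ with probability at least $0.96$.

Listing the possible values of $(\pi(f_j),\pi(Z_1),\dots,\pi(Z_r))$ writes $a(\pi)$ as a sum of at most $q^{r+1}$ terms of the form (3). By Lemmas 3 and 4, each term can be estimated within $\beta/q^{r+1}$, with failure probability at most $\beta/q^{r+1}$, from $C(\epsilon,\gamma)K/\log K$ instances. A union bound completes the proof. $\blacksquare$

## E Proofs of the Lower Bounds

In each construction, unused classes have probability zero and are classified correctly by $f_1,f_2,f_3$. Let $B=\lfloor K/2\rfloor$.

**Proof of Theorem 4(a).** Form $B$ pairs of classes. Give pair $i$ probability $s_i/\sum_{i'}s_{i'}$, divided equally between its two classes. On this pair, every classifier is correct with probability $(1+u_i)/2$, where $u_i\in[1/2,1]$, and otherwise outputs the other class of the pair. Then
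$$a_1=\frac12+\frac{\sum_is_iu_i}{2\sum_is_i}.\tag{12}$$
Within a pair, the law $Q_u$ of the prediction vector is a polynomial in $u^2$ of degree at most $d=\lfloor m/2\rfloor$. We construct two priors on $(s,u)$.

*Measures for $u$.* Let $h=3/(4(d+1))$. For $i=0,\dots,d+1$, put mass $2^{-d}\binom{d+1}i$ at $u=\sqrt{1/4+ih}$. The even indices give a probability measure $\alpha_0$, and the odd ones give $\alpha_1$. Integration against $\alpha_0-\alpha_1$ is a finite difference of order $d+1$ in the variable $u^2$. Hence $\int Q_u\,d(\alpha_0-\alpha_1)=0$.

The derivative of order $d+1$ of the square root has modulus at least $d!/2^{d+1}$ on $(0,1]$. By the mean value theorem for finite differences,
$$\Delta:=\Big|\int u\,d(\alpha_0-\alpha_1)\Big|\ge2^{-2d-1}h^{d+1}d!\ge c_1^m$$
for an absolute constant $c_1>0$.

*Measures for $s$.* Let $L=\lceil2\log_2K\rceil$ and $M=1+16L^2$. No polynomial $q$ of degree at most $L$ approximates $1/s$ on $[1,M]$ with error less than $1/6$. Otherwise $q(1)-q(2)>1/6$, whereas Markov's polynomial inequality gives
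$$|q'|\le\frac{2L^2}{M-1}\cdot\frac76<\frac16.$$
By duality, there are probability measures $\tau_0,\tau_1$ on $[1,M]$ that agree in their first $L$ moments and whose integrals of $1/s$ differ by at least $1/3$.

Let $\sigma_e(ds)=s^{-2}\tau_e(ds)$ for $e=0,1$, completed to a probability measure by an atom at zero. The measures $\sigma_0,\sigma_1$ have second moment one and agree in the moments of orders $2,\dots,L$. Their means lie in $[0,1]$ and differ by at least $1/3$.

*The priors.* Draw the pairs $(s_i,u_i)$ independently from one of
$$\tfrac12(\sigma_0\otimes\alpha_0+\sigma_1\otimes\alpha_1),\qquad\tfrac12(\sigma_0\otimes\alpha_1+\sigma_1\otimes\alpha_0).$$
The difference of these priors is $\frac12(\sigma_0-\sigma_1)\otimes(\alpha_0-\alpha_1)$. They have the same value of $\mathbb Es\in[1/6,1]$, and their values of $\mathbb E[su]$ differ by at least $\Delta/6$. By Chebyshev's inequality, as $K\to\infty$, with probability $1-o(1)$ we have $\sum_is_i\ge B/7$, and (12) is within $o(1)$ of a deterministic value. The values for the two priors differ by at least $\Delta/12$.

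*Indistinguishability.* It suffices to take $n=\lfloor cK/\log K\rfloor$. Put $\lambda=14n/B$, and reveal a Poisson number of instances from pair $i$, with mean $\lambda s_i$. After shuffling, these supply $n$ i.i.d. instances with probability $1-o(1)$.

Consider one pair and the event that it has $t$ instances. On this event, the two laws of its data differ by
$$\frac12\int\frac{e^{-\lambda s}(\lambda s)^t}{t!}\,d(\sigma_0-\sigma_1)\cdot\int Q_u^{\otimes t}\,d(\alpha_0-\alpha_1).$$
The second integral vanishes for $t=0,1$, and it always has $\ell_1$ norm at most $2$. For $t\ge2$, expand the exponential in the first integral. Only powers $s^i$ with $i>L$ survive, and each has integral at most $M^i$ in modulus. The total variation distance for one pair is therefore at most
$$\sum_{i>L}\frac{(2\lambda M)^i}{i!}\le2^{-L},$$
provided that $4e\lambda M\le L$. This holds when the absolute constant $c$ is small.

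Over all pairs, the distance is at most $B2^{-L}\le1/K$. An estimator with error at most $\Delta/30$, with probability at least $2/3$ in every model, would distinguish the priors with probability $2/3-o(1)$. For large $K$ this is impossible. $\blacksquare$

For the remaining parts we use Assouad's method in the following form, which follows from Pinsker's inequality. Suppose the laws of the sample are indexed by sign vectors, and changing one sign gives Kullback–Leibler divergence at most $1/2$. Then, under the uniform prior, any guess of a given sign is wrong with probability at least $1/4$. We take $f_4,\dots,f_m$ to be constant.

**Proof of Theorem 4(b).** Take $B$ pairs of classes, each of probability $1/B$, with no confusion between pairs. Code the two classes of a pair as $\pm1$. Give each pair its own class imbalance $b=\pm t$, where $0<t\le1/2$, so that $Y$ has mean $b$ within the pair. For $j\le3$, set
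$$\mathbb E[f_j\mid Y]=v\,\frac{Y-b}{\sqrt{1-b^2}},\qquad v=2\gamma.$$
Since $\gamma\le1/4$, all per-class accuracies lie in $[(1+\gamma)/2,1]$. Within a pair, the law of the predictions is
$$\frac18\Big[1+v^2(f_1f_2+f_1f_3+f_2f_3)-\frac{2bv^3}{\sqrt{1-b^2}}f_1f_2f_3\Big],$$
as in the moment formulas of Jaffe et al. (2015). The bracket is at least $1/2$. Changing one sign therefore gives divergence $\mathcal O(nt^2\gamma^6/B)$.

The class $+1$ has probability $(1+b)/(2B)$, and its diagonal entry in $P_1$ is $(1+b+v\sqrt{1-b^2})/(4B)$. Changing the sign of $b$ moves each of these by at least $t/(2B)$. Take $t$ to be a small constant times $\min\{1,\gamma^{-3}\sqrt{K/n}\}$, and sum the resulting errors over the $B$ pairs. $\blacksquare$

**Proof of Theorem 4(c).** Let $q=2\lfloor K/6\rfloor$, and let $Y$ be uniform on the union of three disjoint sets $A_1,A_2,A_3$ of size $q$. For $j\le3$, classifier $f_j$ is always correct on $A_j$. On the other two sets, it is correct with probability $3/4$, and otherwise outputs a uniform label in $A_j$.

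Perturb this model by setting
$$\Psi_2(y,x)=\frac{1+t\xi_{xy}}{4q},\qquad x\in A_1,\ y\in A_2,$$
where $0<t\le1/2$. The signs $\xi_{xy}$ are opposite within fixed pairs of labels $y$, which leaves $q^2/2$ free signs. Changing one of them gives divergence $\mathcal O(nt^2/q^2)$ for the labeled sample, and moves two entries of $P_2$ by $t/(6q^2)$. Take $t$ to be a small constant times $\min\{1,K/\sqrt n\}$. Summing over the signs proves the bound for $P_2$.

Now consider a prediction vector $(x,y,w)\in A_1\times A_2\times A_3$. The only possible true labels are $x,y,w$, with joint probabilities
$$\frac{1+t\xi_{xy}}{48q^3},\qquad\frac1{48q^3},\qquad\frac1{48q^3}.$$
The optimal rule outputs $x$ exactly when $\xi_{xy}=1$. A learner's decision whether to output $x$ is thus a guess of this sign, and a wrong guess adds at least $t/(48q^3)$ to its excess error. There are $q^3$ such vectors, so the expected excess error is at least $t/192$. $\blacksquare$
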